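# Online Learning in Multi-Grade Service Graphs: A Classification of Acyclic Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the online selection of service chains whose quality is the product of the gains of their stages. The chains are the paths of a known acyclic network with $n$ edges. The gains lie in $[0,1]$, may be correlated and vary arbitrarily, and are revealed only on the edges that a request uses. We determine which families of networks admit regret $\mathrm{poly}(n)\,T^{\alpha}$, for some $\alpha<1$, against the best fixed chain. This holds if and only if polynomially many subnetworks of bounded width together contain every path. An equivalent criterion uses a canonical count that is computable in polynomial time. We also prove a gap: an exponent below $2/3$ is attainable only when the number of paths is polynomial, in which case $1/2$ is attainable. The results concern the information needed for learning. Our algorithm keeps a weight for every path, and we do not claim that its exponent, $1-w^{-O(w)}$ for width $w$, is optimal.**

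## I. Introduction

### A. Background & Motivation

An analytics request usually passes through several virtual network functions (VNFs). For example, a frame is compressed, objects are detected, and the detections are classified. Each stage can be offered in several grades and at several locations, so the available service chains are the paths of a network. Valls, Iosifidis, de Mel and Tassiulas [1] observed that the gain of a VNF changes with the data, becomes known only after execution, and interacts with the other stages. They proposed an online algorithm with an $O(\sqrt T)$ regret bound over $T$ slots. Its gradient estimate requires an objective that is linear in the flows, which means that the gains of the stages add up.

Along a chain, however, gains often compound. A classifier cannot recover an object that the detector has lost, and a request succeeds only if all its stages do. The natural objective is then the *product* of the gains. Consider two stages that each fail on half of the frames. They serve half of the requests if they fail on the same frames, and none if they fail on complementary ones. Per-stage averages therefore do not identify the best chain. Taking logarithms does not help either, because the products are summed over requests.

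Two extremes are understood. If the edges are independent and stationary, it suffices to estimate each one [2]. For arbitrary gains, one can treat each path as a bandit arm [3], but there may be exponentially many paths, and some correlated instances force such an exhaustive search [4]. This leaves a basic design question: *in which networks can end-to-end performance be learned from polynomially many requests?*

### B. Methodology & Contributions

We answer this question for acyclic networks. As in [1], the gains change arbitrarily, the controller observes only the functions it executes, and the benchmark is the best fixed decision. Each request follows one path and earns the product of the gains on it. The relevant notion is *width*, the largest number of edges no two of which lie on a common path.

Our starting point is population recovery [5]–[7], which estimates the probability of a bit string from samples with independent erasures. That theory applies directly to a plain sequence of parallel choices. In a general network, one wrong branch hides arbitrarily many edges, and branches can be nested or interleaved. We show that in a network of bounded width a suitable random path reveals a *hierarchical* sample of every other path, and that the product can be recovered from this sample. For the converse, we decompose an arbitrary network along canonical cuts. The same cuts give either a small cover by narrow subnetworks or a hard instance.

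Our contributions, all for the model just described, are as follows.

*(i) Learning Algorithm:* If every path lies in one of $\Lambda$ subnetworks of width at most $w$, we obtain regret $6(n\Lambda)^{1/\beta_w}T^{1-1/\beta_w}$, where $\beta_w=w^{O(w)}$. The algorithm does not run in polynomial time.

*(ii) Classification:* A family of acyclic networks admits regret $\mathrm{poly}(n)T^\alpha$ for some $\alpha<1$ exactly when it has such covers with $w$ fixed and $\Lambda$ polynomial in $n$. An equivalent condition uses a quantity computable in polynomial time.

*(iii) Gap in the Exponent:* If the number of paths is not polynomially bounded, no $\alpha<2/3$ is attainable. Thus $\mathrm{poly}(n)\sqrt T$ regret is possible only where enumerating the chains already achieves it.

**Organization.** Sec. II gives the model and Sec. III the algorithm and main results. Sec. IV covers extensions, Sec. V applies the results to service architectures, and Sec. VI reviews related work. The proofs are in the Appendix.

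## II. System Model

### A. Service Graph and Chains

A *service graph* $G=(V,E)$ is a finite directed acyclic multigraph with a source $s$ and a sink $d$, in which every vertex and edge lies on an $s$–$d$ path. An edge represents a VNF, a transfer, or an early exit. We set $n=|E|$ and denote by $\mathcal X$ the set of $s$–$d$ paths, which we call *chains*.

We write $u\preceq v$ if $v$ is reachable from $u$, including $u=v$. The *interval* $G[u,v]$ is the union of all $u$–$v$ paths. A *subnetwork* is a union of chains. Both are service graphs in their own right. A single vertex counts as a service graph with one empty chain.

### B. Gains and Feedback

In slot $t$, edge $e$ has a gain $z_t(e)\in[0,1]$, and chain $x$ has utility

$$U_t(x)=\prod_{e\in x}z_t(e).\tag{1}$$

Executing $x$ reveals $z_t(e)$ for $e\in x$ and nothing else. With binary gains, $U_t(x)$ indicates whether all stages handled request $t$ correctly.

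### C. Width, Covers and Signatures

An *antichain* is a set of edges no two of which lie on a common chain. The *width* of a service graph is the size of its largest antichain. A *$w$-cover* of $G$ is a list of subnetworks of width at most $w$ such that every chain lies entirely in one of them. Let $\Lambda_w^*(G)$ be the smallest size of a $w$-cover.

A *cut* is a set of edges that every chain uses exactly once. Given cuts $X_1,\dots,X_k$, which may overlap, the *signature* of a chain is the $k$-tuple of edges at which it crosses them.

We now define canonical cuts. Fix $w\ge1$. The *level* $\ell_w(v)$ is the largest $k$ for which there are vertices

$$v\preceq u_1\preceq v_1\preceq u_2\preceq\dots\preceq u_k\preceq v_k$$

such that every $G[u_i,v_i]$ has width greater than $w$. We say that these intervals are *in series*, and put $\ell_w(G)=\ell_w(s)$. Levels never increase along a chain, and $\ell_w(d)=0$. Hence the sets

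$$X_j=\{(u,v)\in E:\ \ell_w(u)\ge j>\ell_w(v)\},\qquad j=1,\dots,\ell_w(G),$$

are cuts, which we call the *level cuts*. Let $\Lambda_w(G)$ be the number of their signatures, with $\Lambda_w(G)=1$ if $\ell_w(G)=0$.

**Proposition 1.** *The chains with a given level-cut signature form a subnetwork of width at most $w$. Hence $\Lambda_w^*(G)\le\Lambda_w(G)$ and $\Lambda_1(G)=|\mathcal X|$. Moreover, $\Lambda_w(G)$ is computable in polynomial time.*

## III. Online Chain Selection

### A. Online Problem

The controller knows $G$ and the horizon $T$. In slot $t$, the environment fixes $z_t$, possibly at random and as a function of the past. Without seeing $z_t$, the controller selects $x_t\in\mathcal X$, possibly at random, and observes the gains on $x_t$. We assume no independence across edges or slots.

### B. Optimality Criterion

**Definition 1** (Regret)**.** *The regret of a policy in a given environment is*

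$$R_T=\max_{x\in\mathcal X}\ \mathbf E\Big[\sum_{t=1}^T\big(U_t(x)-U_t(x_t)\big)\Big].$$

*The minimax regret $\mathcal R(G,T)$ is the infimum over policies of the supremum of $R_T$ over environments.*

A fixed graph always has $O(\sqrt T)$ regret, with a constant that can be exponential in $n$. The question is how the regret scales with the network.

**Definition 2.** *A family $\mathcal G$ of service graphs admits exponent $\alpha\in[0,1)$ if there is a constant $c$ such that $\mathcal R(G,T)\le c\,n^cT^\alpha$ for all $G\in\mathcal G$ and $T\ge1$. It is learnable if it admits some exponent.*

### C. Algorithm

For an integer $w\ge2$, define

$$p=\frac1{4w^4},\qquad q=p^{4w},\qquad \beta_w=3+\frac{14}{q}.$$

The algorithm rests on the fact that, in a narrow network, one random chain gives an estimate of the utility of every chain.

**Proposition 2.** *Let $H$ be a service graph of width at most $w$. There is a distribution $\pi_H$ on its chains with the following property. For every $\epsilon\in(0,1)$ and every chain $x$ of $H$, there is a function $\psi_x(b,z)$, depending on $z$ only through the edges of the chain $b$, such that for all gain vectors $z$,*

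$$\Big|\mathbf E_{b\sim\pi_H}\psi_x(b,z)-\prod_{e\in x}z(e)\Big|\le\epsilon,\qquad |\psi_x(b,z)|\le B:=22\,\epsilon^{-7/q}.$$

*Also, every edge of $H$ lies on $b\sim\pi_H$ with probability at least $q$.*

Neither bound depends on the size of $H$. Algorithm 1 feeds these estimates to exponential weights.

**Algorithm 1**

1. **Input:** a $w$-cover $H_1,\dots,H_\Lambda$ and, for each chain $x$, an index $i(x)$ with $x\subseteq H_{i(x)}$.
2. **Set:** $\epsilon=(484\,n\Lambda/T)^{1/\beta_w}$; $\eta=\epsilon^2/(\Lambda B^2)$; $P_1$ uniform on $\mathcal X$.
3. **for** $t=1,\dots,T$ **do**
4. &emsp;with probability $1-\epsilon$, set $I_t=0$ and draw $x_t\sim P_t$;
5. &emsp;otherwise, draw $I_t$ uniformly from $\{1,\dots,\Lambda\}$ and $x_t\sim\pi_{H_{I_t}}$;
6. &emsp;execute $x_t$ and observe its gains;
7. &emsp;$\widehat U_t(x)\leftarrow(\Lambda/\epsilon)\,\psi_x(x_t,z_t)$ if $I_t=i(x)$, and $\widehat U_t(x)\leftarrow0$ otherwise;
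8. &emsp;$P_{t+1}(x)\propto P_t(x)\exp(\eta\widehat U_t(x))$.
9. **end for**

Here $\psi_x$ is the estimator for the graph $H_{i(x)}$. If $\epsilon\ge1$, the controller plays arbitrarily.

**Theorem 1** (Achievability)**.** *If $G$ has a $w$-cover of size $\Lambda$, with $w\ge2$, then in every environment Algorithm 1 satisfies*

$$R_T\le6\,(n\Lambda)^{1/\beta_w}\,T^{1-1/\beta_w}.$$

### D. Classification

The next theorem says that a regret bound for any policy forces the network to have a small cover.

**Theorem 2** (Converse)**.** *Suppose $\mathcal R(G,T)\le AT^\alpha$ for all $T\ge1$, where $A\ge1$ and $0\le\alpha<1$. Put $\mu=1/(1-\alpha)$.*

*(i) For every integer $w\ge4^\mu$, we have $\Lambda_w(G)\le9(2A)^{2\mu}$.*

*(ii) If $\alpha<2/3$, then $|\mathcal X|\le(2A)^{C}$, where $C$ depends only on $\alpha$.*

The proof uses only binary gains that are i.i.d. across slots. Combining the two theorems gives our main result.

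**Theorem 3** (Classification)**.** *Let $\mathcal G$ be any family of service graphs.*

*(i) The following are equivalent:*

- *(a) $\mathcal G$ is learnable;*
- *(b) for some fixed $w$, $\Lambda^*_w(G)$ is bounded by a polynomial in $n$ on $\mathcal G$;*
- *(c) for some fixed $w$, $\Lambda_w(G)$ is bounded by a polynomial in $n$ on $\mathcal G$.*

*(ii) $\mathcal G$ admits an exponent below $2/3$ if and only if $|\mathcal X|$ is bounded by a polynomial in $n$ on $\mathcal G$. In that case it admits exponent $1/2$.*

Every family thus falls in one of three classes:

| Structure | Attainable exponents |
|---|---|
| Polynomially many chains | $1/2$ is attainable |
| Superpolynomially many chains, polynomial cover of bounded width | some $\alpha<1$, but none below $2/3$ |
| No polynomial cover of bounded width | none |

Since the converse uses stationary instances, the classification is the same for i.i.d. requests with correlated gains.

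## IV. Extensions & Discussion

*1) Routing and processing costs:* Suppose edge $e$ also has a cost $c_t(e)\ge0$, revealed on use, and every chain has total cost at most 1. Subtract this total from (1). For $b\sim\pi_H$, the sum

$$\sum_{e\in x\cap b}\frac{c_t(e)}{\pi_H(e\in b)}$$

is an unbiased estimate of the cost of $x$, and it is at most $1/q$. We may assume $\epsilon\le1/2$, so that $1/q\le B$. Subtracting the sum from $\psi_x$ and replacing $B$ by $2B$ gives Theorem 1 with another absolute constant. Theorem 2 holds with zero costs, so Theorem 3 is unchanged.

*2) Capacity constraints:* Suppose each chain uses a known amount in $[0,1]$ of each of several resources. Let $\mathcal P$ be the set of distributions on $\mathcal X$ whose mean usage respects the per-slot capacities, and assume it is nonempty. Project $P_1$ and each update onto $\mathcal P$ in relative entropy. Such a projection does not increase $\mathrm{KL}(P^*\|\cdot)$ for $P^*\in\mathcal P$, so inequality (4) below remains valid. Theorem 1 then holds against the best distribution in $\mathcal P$. Only exploration can exceed the capacities in expectation, by at most $\epsilon T$ per resource over the horizon.

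*3) Bottleneck quality:* The identity

$$\min_{e\in x}z(e)=\int_0^1\prod_{e\in x}\mathbf 1\{z(e)>y\}\,dy$$

lets us average $\psi_x$ over thresholds $y$. Minimum and product agree on binary gains. All three theorems therefore hold when a chain is as good as its weakest stage.

*4) The threshold $2/3$:* It cannot be raised. Take a series of stages with two parallel edges each, and let $b$ be a uniform chain. The estimator $\prod_{e\in x\cap b}(2z(e)-1)$, familiar from population recovery [5], [7], is unbiased and bounded by 1. Inequality (5) below, with $\Lambda=B=1$, gives regret $O(n^{1/3}T^{2/3})$, although there are $2^{n/2}$ chains.

*5) Limitations:* Algorithm 1 enumerates $\mathcal X$. Even with a known distribution, finding the most reliable path under dependent failures is NP-hard in general [8]. Also, our bounds on the role of the width are far apart. Width $w$ allows $1/(1-\alpha)=w^{O(w)}$, while Lemma 6, applied to a series of stages with $w$ parallel edges, only requires $1/(1-\alpha)\ge\log_2w$.

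## V. Application to Service Architectures

We apply the results analytically to three architectures.

*1) Early exits:* Consider $r$ stages with $K\ge2$ parallel grades each, and an exit edge to the sink after every stage. The exits form an antichain, so the width grows with $r$. Fixing the exit point, however, gives a $K$-cover of size at most $r+1$. For fixed $K$ the family is learnable, and it admits no exponent below $2/3$. **Key message:** Early exits preserve learnability, although they make the width unbounded.

*2) Uneven stages:* Let stage $i$ of a series have $K_i$ parallel grades. The level cuts are the stages with more than $w$ grades, so

$$\Lambda_w=\prod_{i:\,K_i>w}K_i.$$

Arbitrarily many two-grade stages can thus be combined with $O(\log n/\log\log n)$ stages of $\lceil\log n\rceil$ grades. With $\lceil\log n\rceil$ such stages, the family is not learnable. **Key message:** Only the combinations of stages with many grades need to be enumerated.

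*3) One-way offloading:* Take $j\ge2$ tiers, such as device, edge and cloud. Each hosts a copy of an $r$-stage service with $K$ grades per stage, where $K$ is fixed. At each stage boundary, a migration edge leads from each tier to the next. Requests start in the first tier and end in the last. Assume $j-1\le\sqrt r$.

Fixing the migration points gives a $K$-cover of size at most $(r+1)^{j-1}$. Conversely, assign consecutive ranges of $\lfloor r/(j-1)\rfloor$ stages to the $j-1$ migrations. This yields $j-1$ intervals in series, each of width at least $\sqrt r$. By Lemma 1 and inequality (6) below, learnability requires $(\sqrt r/2^\mu)^{j-1}\le\mathrm{poly}(r)$, which bounds $j$. **Key message:** Such a family is learnable exactly when its number of tiers is bounded.

## VI. Related Work

**Service Chains and Online Routing.** The model of [1] motivates ours, and includes stochastic arrivals and divisible flows, which we do not treat. For additive objectives, every acyclic network admits $\mathrm{poly}(n)\sqrt T$ regret with per-edge feedback [9], and even with aggregate feedback [10]. Theorem 3 shows that topology becomes decisive once gains multiply.

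**Nonlinear Combinatorial Bandits.** Cascading bandits [2] optimize a product under independent, stationary edges. With adversarial rewards and aggregate feedback, a non-polynomial link function forces one to treat subsets as separate arms [11]. The closest work is that of Simchowitz, Jamieson and Recht [4]. They hide a parity constraint among dependent arms and obtain exhaustive-search lower bounds even with per-arm feedback. Their reward gaps are exponentially small, and they ask whether moderate gaps permit faster learning. Lemma 6 places their construction on the cuts of a graph, and Theorem 3 answers the analogous question for paths in acyclic networks. We know of no earlier classification for this problem. Classifications by regret rate exist in other settings, such as feedback graphs [12].

**Population Recovery.** The lossy recovery problem was introduced in [5]. Moitra and Saks [6] obtained polynomial sample complexity for every fixed erasure probability below one, and Polyanskiy, Suresh and Wu [7] found the optimal exponent. We borrow their idea of extrapolating a generating function by complex analysis. Their erasures are independent, whereas Lemmas 2–4 handle the dependent erasures that a network produces.

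**Partial Orders and Couplings.** Induction on the width recalls Kierstead's online chain partitioning [13]. Lemma 3 uses an elementary form of domination by product measures, in the spirit of [14]. The regions in Lemma 4 are the classical Stolz regions, and Lemma 5 is standard interpolation with a Blaschke product.

## VII. Conclusions

When the gains of a service chain multiply and are revealed stage by stage, learnability in an acyclic network is decided by one structural condition: a polynomial cover by subnetworks of bounded width. Square-root regret with polynomial dependence on the network size is confined to networks with polynomially many chains. It remains open to find the best exponent for general networks of a given width, and to identify assumptions on the gains that allow efficient computation.

## Appendix

### A. Preliminaries

**Lemma 1.** *Every cut is an antichain, and every nonempty antichain is contained in a cut. Consequently, if $G$ has $k$ intervals in series, each of width at least $K$, then it has $k$ cuts with at least $K^k$ signatures.*

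*Proof:* The first claim follows from the definition of a cut. Given an antichain $W$, let $S$ be the set of vertices that can reach the tail of an edge of $W$. This set is closed under predecessors and contains $s$ but not $d$. Hence the edges leaving $S$ form a cut. No head of an edge of $W$ lies in $S$, since $W$ is an antichain and $G$ is acyclic. So the cut contains $W$.

An interval contains every path between two of its vertices, so its antichains are antichains of $G$. Choose an antichain of size $K$ in each of the $k$ intervals and extend it to a cut. Every choice of one edge from each antichain lies on a chain. ∎

*Proof of Proposition 1:* Call an edge *marked* if the level drops along it. A signature specifies exactly the marked edges of a chain. Before the first of them, between two consecutive ones, and after the last, the chain runs from some $u$ to some $v$ with $\ell_w(u)=\ell_w(v)$. All vertices of $G[u,v]$ then have this level. The width of $G[u,v]$ is at most $w$, since otherwise $\ell_w(u)\ge1+\ell_w(v)$.

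The chains with this signature are therefore the chains of a series composition of single edges and intervals of width at most $w$. This composition has width at most $w$. A graph of width one has a single chain, so $\Lambda_1=|\mathcal X|$.

The width of each interval can be computed by bipartite matching, using Dilworth's theorem [15]. The levels follow by dynamic programming in reverse topological order. A second dynamic program counts the signatures: a marked edge $e'$ can follow a marked edge $e$ exactly when the head of $e$ reaches the tail of $e'$ and has the same level. ∎

### B. Proof of Proposition 2

**Proof outline.** Lemma 2 splits a network into blocks that have small covers of lower width. This defines $\pi_H$ and a polynomial $\Phi$ whose value at 1 is the utility. Lemma 3 shows that $\Phi$ can be estimated on $(0,p]$. Lemma 4 bounds $\Phi$ on a complex domain, and Lemma 5 extrapolates it to 1.

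**Lemma 2** (Blocks)**.** *Let $H$ have width exactly $k\ge2$. There are cuts $W_1,\dots,W_\ell$, with $\ell\ge1$ and $k$ edges each, such that every choice of $e_i\in W_i$ lies on a chain in this order. For each choice, call the intervals before $e_1$, between consecutive $e_i$, and after $e_\ell$ the blocks. Every block has a $(k-1)$-cover of size at most $k^2$.*

*Proof:* Let $\ell=\ell_{k-1}(H)\ge1$. Take $\ell$ intervals $H[u_i,v_i]$ in series, each containing an antichain $W_i$ of size $k$. By Lemma 1, $W_i$ lies in a cut, and this cut has at most $k$ edges. So $W_i$ is itself a cut. Since the intervals are in series, every choice of edges lies on a chain.

The block $J$ between $e_i$ and $e_{i+1}$ lies in $H[u_i,v_{i+1}]$. Suppose it contained three intervals of width $k$ in series. Substituting them for the $i$th and $(i+1)$th intervals would give $\ell+1$ such intervals, which is impossible. The two end blocks are handled in the same way, with only one interval replaced. Thus $\ell_{k-1}(J)\le2$ for every block.

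Each level cut of $J$ is an antichain and has at most $k$ edges. Proposition 1 gives a $(k-1)$-cover of size at most $k^2$. ∎

Fix these cuts and covers for every graph that arises below, and number the blocks $0,\dots,\ell$.

**The exploration distribution.** If $H$ has width at most one, $\pi_H$ is its unique chain. Otherwise, draw $e_i\in W_i$ uniformly and independently. In each resulting block, independently choose a uniform member $H'$ of its cover and draw a path from $\pi_{H'}$. Concatenate these paths and the edges $e_i$.

**The retained set.** Fix a target chain $x$ and $\tau\in(0,1]$. We define a random set $D(H,x)\subseteq x$. If the width is at most one, put $D(H,x)=x$. Otherwise, let $\bar e_i$ be the edge of $x$ in $W_i$, and let $x^0,\dots,x^\ell$ be the remaining segments of $x$. Fix a member $H^i$ of the cover of the corresponding block that contains $x^i$.

Keep each index $i\in\{0,\dots,\ell\}$ independently with probability $\tau$. For each kept index, put into $D(H,x)$ the edge $\bar e_i$, if $i\ge1$, and an independent copy of $D(H^i,x^i)$.

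For a gain vector $z$, define $\Phi_{H,x}(\tau)=\mathbf E\prod_{e\in D(H,x)}z(e)$. With the convention $z(\bar e_0)=1$, for width at least two we have

$$\Phi_{H,x}(\tau)=\prod_{i=0}^{\ell}\Big(1-\tau+\tau\,z(\bar e_i)\,\Phi_{H^i,x^i}(\tau)\Big).\tag{2}$$

Thus $\Phi_{H,x}$ is a polynomial in $\tau$, and $\Phi_{H,x}(1)=\prod_{e\in x}z(e)$.

**Lemma 3** (Coupling)**.** *If $H$ has width at most $w$ and $\tau\le p$, then $D(H,x)$ and $b\sim\pi_H$ can be coupled so that $D(H,x)\subseteq b$.*

*Proof:* We use induction on the width $k$, the case $k\le1$ being immediate. For each block $i$, take three independent coins $a_i,a_i',a_i''$. The first two succeed with probability $1/(2w)$, and the third with probability $4w^2\tau\le1/w^2$. Keep $i$ when all three succeed, which happens with probability $\tau$.

For $1\le i\le\ell$, the event that $a'_{i-1}$ or $a_i$ succeeds has probability at most $1/w\le1/k$. Using these two coins and fresh randomness, we can therefore draw a uniform $e_i\in W_i$ that equals $\bar e_i$ on this event. Different $i$ use different coins. Hence the $e_i$ are independent of each other and of all the coins $a''_j$.

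Condition on the $e_i$, and consider a block whose bounding edges agree with those of $x$. Its cover has at most $w^2$ members. Using $a_i''$ and fresh randomness, we can draw a uniform member that equals $H^i$ whenever $a''_i$ succeeds. In the other blocks, draw the member with fresh randomness alone.

If $i$ is kept, its bounding edges agree with $x$ and its member is $H^i$. In each such block, use an independent copy of the inductive coupling. In all other blocks, sample the path independently. Both $b$ and $D(H,x)$ have the required laws, and $D(H,x)\subseteq b$. ∎

Under this coupling, define for $\tau\le p$

$$\phi_{x,\tau}(b,z)=\mathbf E\Big[\prod_{e\in D(H,x)}z(e)\ \Big|\ b\Big].\tag{3}$$

This function takes values in $[0,1]$, uses only the gains on $b$, and has mean $\Phi_{H,x}(\tau)$.

**Lemma 4** (Bounded continuation)**.** *Let $H$ have width at most $w$. If $y\in\mathbf C$ and $|y-1|<1$, then $|\Phi_{H,x}(y^{1/(4w)})|\le1$, where the principal root is used.*

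*Proof:* Put $\tau=y^{1/(4w)}$, $\tau_0=\min\{1,|\tau|\}$ and $\kappa=1/(2w)$. Then $\tau/\tau_0=e^{\zeta/(4w)}$ with $0\le\operatorname{Re}\zeta\le\ln2$ and $|\operatorname{Im}\zeta|<\pi/2$, so $|\zeta|\le1.72$. Since $e^{1.72t}-1\le2t$ for $0\le t\le1/8$, we obtain $|\tau-\tau_0|\le\kappa\tau_0$.

For $\theta\in[0,1]$, let

$$S_\theta=\{\xi\in\mathbf C:\ |\xi|+\theta|1-\xi|\le1\}.$$

These sets contain $[0,1]$, lie in the closed unit disk, and shrink as $\theta$ grows. Each is closed under multiplication, because for $\xi,\xi'\in S_\theta$,

$$|\xi\xi'|+\theta|1-\xi\xi'|\le|\xi|\big(|\xi'|+\theta|1-\xi'|\big)+\theta|1-\xi|\le1.$$

Next, let $\xi\in S_\theta$ with $\theta\ge2\kappa$, and put $\xi'=1-\tau+\tau\xi$. Then

$$|\xi'|\le1-\tau_0(1-|\xi|)+\kappa\tau_0|1-\xi|\le1-(\theta-\kappa)\tau_0|1-\xi|,$$

$$|1-\xi'|\le(1+\kappa)\tau_0|1-\xi|.$$

Since $(\theta-2\kappa)(1+\kappa)\le\theta-\kappa$, it follows that $\xi'\in S_{\theta-2\kappa}=S_{\theta-1/w}$.

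For width at most one, $\Phi_{H,x}$ is a constant in $[0,1]$. Induction with (2) now shows that $\Phi_{H,x}(\tau)\in S_{1-(k-1)/w}$ whenever the width is at most $k$, for $1\le k\le w$. ∎

**Lemma 5** (Extrapolation)**.** *For $\epsilon\in(0,1)$, there are $y_1,\dots,y_m\in(0,q]$ and real $c_1,\dots,c_m$ with $\sum_j|c_j|\le22\epsilon^{-7/q}$ such that*

$$\Big|F(1)-\sum_jc_jF(y_j)\Big|\le\epsilon$$

*for every function $F$ that is holomorphic and bounded by 1 in modulus on $|y-1|<1$.*

*Proof:* Let $m=\lceil(2/q)\ln(1/\epsilon)\rceil$, $y_j=q(m+j)/(2m)$ and $\xi_j=1-y_j$. Define

$$Q(\xi)=\prod_{j=1}^m\frac{\xi-\xi_j}{1-\xi_j\xi},\qquad c_j=-\frac{Q(0)}{\xi_jQ'(\xi_j)}.$$

For $\rho<1$ close to 1, the residue theorem gives

$$\frac1{2\pi\mathrm i}\oint_{|\xi|=\rho}\frac{Q(0)F(1-\xi)}{\xi\,Q(\xi)}\,d\xi=F(1)-\sum_jc_jF(y_j).$$

As $\rho\to1$, $|Q|\to1$ uniformly on the contour. The right side therefore has modulus at most $|Q(0)|\le(1-q/2)^m\le\epsilon$.

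We have $|Q(0)|\le\xi_j$, $1-\xi_i\xi_j\le2q$ and $|\xi_i-\xi_j|=q|i-j|/(2m)$. Thus

$$|c_j|\le\prod_{i\ne j}\frac{1-\xi_i\xi_j}{|\xi_i-\xi_j|}\le\frac{(4m)^{m-1}}{(j-1)!\,(m-j)!}.$$

Summing over $j$ gives

$$\sum_j|c_j|\le\frac{(8m)^{m-1}}{(m-1)!}\le(8e)^m\le22\,\epsilon^{-7/q}.\qquad∎$$

To finish the proof of Proposition 2, put $\tau_j=y_j^{1/(4w)}\le p$ and, using (3), define

$$\psi_x=\sum_jc_j\,\phi_{x,\tau_j}.$$

Then $|\psi_x|\le B$. By Lemma 4, we may apply Lemma 5 to $F(y)=\Phi_{H,x}(y^{1/(4w)})$, which bounds the bias by $\epsilon$. Finally, the recursion has depth at most $w-1$. For $\tau=p$, each edge of $x$ belongs to $D(H,x)$, and hence to $b$, with probability at least $p^{w-1}\ge q$. ∎

### C. Proof of Theorem 1

If $\epsilon\ge1$, the claimed bound exceeds $T$. Assume $\epsilon<1$. Conditionally on the past and on $z_t$, Proposition 2 gives

$$|\mathbf E\widehat U_t(x)-U_t(x)|\le\epsilon,\qquad\mathbf E\widehat U_t(x)^2\le\Lambda B^2/\epsilon.$$

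Also, $\eta|\widehat U_t(x)|\le\epsilon/B\le1$. Since $e^v\le1+v+v^2$ for $|v|\le1$, every distribution $P^*$ on $\mathcal X$ satisfies

$$\mathrm{KL}(P^*\|P_{t+1})-\mathrm{KL}(P^*\|P_t)\le-\eta\langle P^*-P_t,\widehat U_t\rangle+\eta^2\langle P_t,\widehat U_t^2\rangle.\tag{4}$$

Sum over $t$, use $\mathrm{KL}(P^*\|P_1)\le\ln|\mathcal X|\le n$, and take expectations. The bias contributes at most $2\epsilon T$, and exploration at most $\epsilon T$. Hence

$$R_T\le3\epsilon T+\frac n\eta+\frac{\eta T\Lambda B^2}{\epsilon}=4\epsilon T+\frac{n\Lambda B^2}{\epsilon^2}.\tag{5}$$

The last term equals $484\,n\Lambda\,\epsilon^{1-\beta_w}=\epsilon T$. The claim follows because $5\cdot484^{1/\beta_w}\le6$. ∎

### D. Proof of Theorem 2

**Lemma 6** (Hidden signature)**.** *If $k\ge1$ cuts of $G$ have $N$ signatures, then $\mathcal R(G,T)\ge2^{-k-1}T$ for all $T\le N/2$.*

*Proof:* In the reference environment, each slot has an independent fair bit for every pair $(j,e)$ with $e$ in the $j$th cut. The gain of $e$ is the product of its bits, and is 1 if it has none. We reveal to the controller the $k$ bits on its chain, which can only help it.

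For a signature $\sigma$, environment $\sigma$ conditions the $k$ bits $(j,\sigma_j)$ on containing an even number of zeros. Chains with signature $\sigma$ then have mean utility $2^{1-k}$. Every other chain misses one of these bits. It therefore sees independent fair bits and has mean utility $2^{-k}$.

It follows that the probability of never playing $\sigma$ is the same in environment $\sigma$ as in the reference environment. A run plays at most $T$ signatures. For some $\sigma$, this probability is thus at least $1-T/N\ge1/2$, and the regret in environment $\sigma$ is at least $2^{-k}T/2$. ∎

Under the hypothesis of Theorem 2, take $T=\lfloor N/2\rfloor$, which is at least $N/3$ when $N\ge2$. We obtain, for any $k$ cuts with $N$ signatures,

$$N\le3\,(2A)^\mu\,2^{\mu k}.\tag{6}$$

The inequality is trivial when $N=1$.

*Proof of claim (i):* Let $\ell=\ell_w(G)$. By Lemma 1, some $\ell$ cuts have at least $(w+1)^\ell\ge4^{\mu\ell}$ signatures. Inequality (6) gives $2^{\mu\ell}\le3(2A)^\mu$. Applying (6) again, now to the $\ell$ level cuts, gives $\Lambda_w(G)\le9(2A)^{2\mu}$. ∎

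For claim (ii), let $C_L$ be the series of $L$ stages with two parallel edges each, labelled 0 and 1.

**Lemma 7** (Costly exploration)**.** *For every $\alpha\in[0,2/3)$ there are $c_1,c_2>0$ with the following property. For all large integers $k$, there are $L\le c_1k$ and $T$ such that $\mathcal R(C_L,T)\ge e^{c_2k}T^\alpha$.*

*Proof:* Fix $f\in(0,1/2)$ and an integer $M\ge4$, to be chosen at the end. Let $m$ be the largest integer with $(1-f)^m\ge(2/M)^k$. For large $k$, we have $(1-f)^m\le\Delta:=1/(4kM)$. Put

$$\delta=(1-f)^m2^{-k},\qquad\rho=1-2f(1-f),\qquad T=\lceil M^k\rho^{-m}\rceil.$$

Use $m$ *main* stages and $k$ groups of $M$ *key* stages, so that $L=m+kM=O(k)$. A chain is *valid* if it uses edge 1 exactly once in each group. These $k$ edges are its *key*.

*Reference environment.* Each slot is independently of one of two types, with probability $1/2$ each. Gains not specified below equal 1.

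- In a *test* slot, choose a uniform key stage. Its edge 0 has gain zero, and so does edge 1 of every other stage in its group.
- In a *probe* slot, each main edge has gain zero with probability $f$, and edge 1 of each key stage has gain zero with probability $1/2$, all independently.

We reveal the slot type to the controller. A valid chain has mean utility $1/M$ in test slots and $\delta$ in probe slots. An invalid chain has mean utility at most $1/M-1/(kM)$ in test slots and at most $(1-f)^m$ in probe slots.

*Alternative environments.* For a valid chain $a$, let $h_a$ be $-1$ raised to the number of zero gains on $a$. Its mean in a probe slot is zero. Environment $a$ multiplies the probe distribution by the density $1+h_a/2$.

Now $a$ has probe mean $3\delta/2$. A valid chain with the same key has probe mean at most $3\delta/2$. A valid chain with another key has probe mean $\delta$, since it misses a fair bit of $h_a$.

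In all these environments, an invalid chain has probe mean at most $3\Delta/2$, so it loses at least $\Delta$ per slot against every valid chain. In environment $a$, the chain $a$ is therefore optimal. Every play other than a valid chain with the key of $a$ loses at least $\delta/4$.

*Information.* Fix a policy with worst-case regret $R$, and suppose $R\le\rho^{-m}/(2kM)$. In the reference environment it plays at most $R/\Delta=4kMR$ invalid chains in expectation.

Suppose it plays $b$ in a probe slot. Let $\bar h$ be the conditional mean of $h_a$ given the observation, under the reference law. The likelihood ratio of the observation is $1+\bar h/2$. We have $\bar h=0$ unless $b$ contains the key of $a$. In that case $|\bar h|=(1-2f)^{g}$, where $g$ counts the main stages on which $a$ and $b$ differ.

Averaging over a uniform valid $a$, the mean of $\bar h^2$ is at most $\rho^m$ for every $b$. It equals $M^{-k}\rho^m$ for valid $b$.

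We have $\mathbf E\bar h=0$ and $-\ln(1+v)\le-v+v^2$ for $|v|\le1/2$. Each slot therefore contributes at most $\mathbf E\bar h^2/8$ to the divergence $\mathrm{KL}(\mathbf P_0\|\mathbf P_a)$ between the laws of the run in the reference environment and in environment $a$. By the chain rule, the average over $a$ of this divergence is at most

$$\frac{\rho^m}{8}\big(TM^{-k}+4kMR\big)\le\frac12.$$

By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/2$.

*Regret.* Consider the expected fraction of slots in which the policy plays a valid chain with the key of $a$. In the reference environment, its average over $a$ is at most $M^{-k}\le1/4$. Its average in environment $a$ is therefore at most $3/4$. Hence $R\ge\delta T/16\ge\rho^{-m}/16$. Since $2kM\ge16$ for large $k$, every policy satisfies

$$R\ge\frac{\rho^{-m}}{2kM}.$$

Let $\nu=\ln\rho/\ln(1-f)$. Then

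$$\liminf_{k\to\infty}\frac1k\ln\frac{\mathcal R(C_L,T)}{T^\alpha}\ge(1-\alpha)\,\nu\ln(M/2)-\alpha\ln M.$$

As $f\to0$, we have $\nu\to2$, and $2(1-\alpha)>\alpha$. The right side is thus positive for small enough $f$ and large enough $M$. ∎

*Proof of claim (ii):* We first show that $\mathcal R(G,T)\ge\mathcal R(C_L,T)$ whenever $L\le\ell_1(G)$. Take $L$ intervals in series, choose an antichain of two edges in each, and extend these antichains to cuts by Lemma 1. In each cut, give one of the two chosen edges label 1, and all other edges label 0. Every chain of $G$ determines a chain of $C_L$ through its labels, and every chain of $C_L$ arises in this way.

Given gains on $C_L$, assign to each edge of $G$ the product of the gains of its labels, over the cuts that contain it. Utilities are preserved, and the feedback on $G$ is a function of the feedback on $C_L$. A policy for $G$ therefore gives a policy for $C_L$ with the same regret.

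By Lemma 7, $\ell_1(G)\ge c_1k$ with $k$ large implies $A\ge e^{c_2k}$. Hence $\ell_1(G)\le C'\ln(2A)$, where $C'$ depends only on $\alpha$. Applying (6) to the level cuts for $w=1$ gives

$$|\mathcal X|=\Lambda_1(G)\le3(2A)^\mu\,2^{\mu\ell_1(G)}\le(2A)^C.\qquad∎$$

### E. Proof of Theorem 3

In part (i), Proposition 1 gives (c)⇒(b). Theorem 1 gives (b)⇒(a), noting that a 1-cover is also a 2-cover. Theorem 2(i), with $A=\max\{1,cn^c\}$, gives (a)⇒(c).

In part (ii), necessity is Theorem 2(ii). For sufficiency, Exp3 [3] with one arm per chain has regret $O(\sqrt{T|\mathcal X|\ln|\mathcal X|})$. ∎
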